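\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Et}[1]{\mathbb{E}_t\left[#1\right]}
\newcommand{\EEc}[2]{\mathbb{E}\left[#1\,\middle|\,#2\right]}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\tbl}{\widetilde{\bm{\ell}}}
\newcommand{\tbL}{\widetilde{\bm{L}}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
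\newcommand{\bz}{\bm{z}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\fpl}{\texttt{FPL}}
\newcommand{\gr}{\texttt{GR}}
\newcommand{\fplgr}{\texttt{FPL+GR}}
\newcommand{\fplgrp}{\texttt{FPL+GR.P}}

\title{One Exponential Moment Is Enough:\\
A Short Analysis of Geometric Resampling\\
for Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Neu and Bart\'ok that
Follow-the-Perturbed-Leader with Geometric Resampling has regret of order
$\sqrt{T}$, with high probability, in adversarial combinatorial
semi-bandits. The original argument splits the regret into parts that
require five deviation bounds. We bound an exponential moment of the regret
directly and apply Markov's inequality once. The proof rests on two
elementary lemmas and quotes no martingale concentration inequality. It
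covers the original algorithm, adaptive environments and all parameter
values, and its bound is smaller than the original one: seven terms
disappear and none grows. The companion bound on the expected regret follows
from the same two lemmas.
\end{abstract}

\noindent\textbf{Keywords:} online learning, semi-bandit feedback, follow
the perturbed leader, geometric resampling, high-probability bounds

\section{Introduction}

A learner that sees only part of each loss vector usually compensates by
dividing each observed loss by the probability of observing it. For
\emph{Follow-the-Perturbed-Leader} (\fpl) these probabilities are hard to
compute. \citet{NB16} replaced their reciprocals by simulated waiting times,
a method they named \emph{Geometric Resampling} (\gr). Their main theorem
says that the resulting algorithm has small regret with high probability,
even though the waiting times are noisy.

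This paper gives a simpler proof of that theorem. Below we fix the setting,
review earlier analyses and explain where the simplification comes from.

\subsection{Online Combinatorial Optimization}

Let $1\le m\le d$, and let $\Sw\subseteq\{0,1\}^d$ be a nonempty set of
actions, each with at most $m$ nonzero entries. In round $t=1,\dots,T$ the
environment picks $\bl_t\in[0,1]^d$ while the learner picks $\bV_t\in\Sw$.
The learner pays $\bV_t\tr\bl_t$ and sees those $\ell_{t,i}$ for which
$V_{t,i}=1$. The \emph{regret} and the \emph{expected regret} are
\[
 R_T=\max_{\bv\in\Sw}\sum_{t=1}^T(\bV_t-\bv)\tr\bl_t
 \qquad\text{and}\qquad
 \widehat R_T=\max_{\bv\in\Sw}\EE{\sum_{t=1}^T(\bV_t-\bv)\tr\bl_t}.
\]
The environment may adapt to the past. Formally, let $\F_{t-1}$ be generated
by everything that happens before round $t$, together with $\bl_t$. We
assume only that the learner's random numbers for round $t$ are independent
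of $\F_{t-1}$. Throughout, we write
\[
 \Et{\,\cdot\,}=\EEc{\,\cdot}{\F_{t-1}},\qquad
 \bq_t=\Et{\bV_t},\qquad D=\log(d/m)+1 .
\]

\subsection{Related Work}

\fpl{} is due to \citet{Han57} and \citet{KV05}. \citet{NB13} combined it
with \gr{} and studied the expected regret, and \citet{NB16} added the
high-probability theorem. Their proof, the only one we know of, uses twelve
lemmas. It compares \fpl{} with a forecaster that looks one step ahead,
using a separate sparsified loss vector for each action. It then controls
the error terms by one supermartingale argument, one application of
Freedman's inequality and three applications of the Hoeffding--Azuma
inequality.\footnote{One of these steps needs repair. The proof of their
Lemma~12 takes the centered values of
$\sum_{\bv}\PP{\bV_t=\bv\mid\F_{t-1}}(\bv\tr\widehat{\bl}_t)^2$ to be at
most $mM$, in the notation of our Section~\ref{sec:gr}. With two arms and
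unit losses, this sum has mean at most $4$ in the first round and equals
$M^2/2$ with positive probability. Our proof has no counterpart of this
step, and confirms their theorem as stated.}

For the expected regret there are other routes. \citet{ALTS14} analyze
\fpl{} through a smoothed maximum, and \citet[Chapter~30]{LS20} treat
semi-bandits with Laplace perturbations by estimating the Hessian of this
potential. Recent work pairs \gr{} with other perturbations, for example in
matroid semi-bandits \citep{CH26} and in linear bandits \citep{Wei26}. For
high-probability bounds, the closest argument in spirit is the short
analysis of implicit exploration by \citet{Neu15}. It links the learner's
true and estimated losses by an identity that uses the exact sampling
probabilities, and this identity is lost when they are replaced by waiting
times.

We borrow several ingredients. The potential is that of \citet{ALTS14}, and
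the shift of exponential perturbations goes back to \citet{KV05}. Paying for
a shift with the whole $1$-norm of the loss estimate also appears in the
work of \citet{DLC22} on Markov decision processes. The moment estimates for
the waiting times are those of \citet{NB16}. So is the use of a logarithm to
linearize an exponential moment, which they adapted from \citet{AB10}.
Finally, we control the lower tail of a nonnegative variable by its second
moment, as in \citet{Mau03}. All that we need of these ideas is proved
below.

\subsection{Our Results}

We prove both semi-bandit regret theorems of \citet{NB16}: the bound in
expectation with the same constants (Theorem~\ref{thm:exp}), and the
high-probability bound in a stronger form (Theorem~\ref{thm:hp}). Two
observations shorten the proof.
\begin{itemize}
\item The analysis of \fpl{} naturally produces a \emph{discounted} estimate
 of the learner's loss. This variable is nonnegative and has second moment
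 at most $2m^2$. Its expansion contains the quadratic terms whose
 fluctuations burden the original proof. We expand it only to compute its
 mean, so these terms never have to concentrate.
\item The same nonnegativity lets us put the learner's error and the
 comparator's error into one exponential moment, although the two are
 dependent. This takes a single line,
 inequality~\eqref{eq:key}.
\end{itemize}

\section{Geometric Resampling}\label{sec:gr}

We recall the estimates of \citet{NB16}. Fix an integer $M\ge1$. In round
$t$, draw actions $\bV'_t(1),\dots,\bV'_t(M)$ that, given $\F_{t-1}$, are
independent copies of $\bV_t$, also independent of $\bV_t$ itself. For each
coordinate $i$, put
\[
 K_{t,i}=\min\bigl(\{k: V'_{t,i}(k)=1\}\cup\{M\}\bigr),
 \qquad
 \hl_{t,i}=K_{t,i}V_{t,i}\ell_{t,i}.
\]
An implementation may stop sampling as soon as these estimates are
determined. Given a parameter $\beta>0$, the estimates are then shrunk to
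\[
 \tl_{t,i}=\frac1\beta\log\bigl(1+\beta\hl_{t,i}\bigr).
\]
For $\beta=0$ we set $\tl_{t,i}=\hl_{t,i}$. Since
$z-z^2/2\le\log(1+z)\le z$ for $z\ge0$, in both cases
\begin{equation}\label{eq:log}
 0\le\tl_{t,i}\le\hl_{t,i}
 \qquad\text{and}\qquad
 \tl_{t,i}\ge\hl_{t,i}-\frac\beta2\,\hl_{t,i}^{\,2}.
\end{equation}

\section{The Algorithm for Combinatorial Semi-Bandits}

For $\bz\in\real^d$, let $\bphi(\bz)$ be a maximizer of $\bu\tr\bz$ over
$\bu\in\Sw$, with ties broken by a fixed order. Let $\eta>0$ and
$\tbL_t=\sum_{s\le t}\tbl_s$. In round $t$ the learner draws a vector
$\bZ_t$ of $d$ independent standard exponential variables and plays
\[
 \bV_t=\bphi\bigl(\bZ_t-\eta\tbL_{t-1}\bigr).
\]
The copies $\bV'_t(k)$ come from the same rule with fresh perturbations.
This algorithm is called \fplgr{} when $\beta=0$ and \fplgrp{} when
$\beta>0$.

\subsection{Performance Guarantees}

The first statement is Theorem~1 of \citet{NB16}.

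\begin{theorem}\label{thm:exp}
For all $\eta>0$ and $M\ge1$, \fplgr{} satisfies
\[
 \widehat R_T\le\frac{mD}{\eta}+2\eta mdT+\frac{dT}{eM}.
\]
The choice $\eta=\sqrt{D/(2dT)}$ and
$M=\bigl\lceil\sqrt{dT}/(em\sqrt{2D})\bigr\rceil$ gives
$\widehat R_T\le3m\sqrt{2dTD}$.
\end{theorem}

The second is the main theorem.

\begin{theorem}\label{thm:hp}
For all $\eta,\beta>0$, $M\ge1$ and $\delta\in(0,1)$, with probability at
least $1-\delta$, \fplgrp{} satisfies
\begin{equation}\label{eq:main}
 R_T\le\frac{mD}{\eta}+2\eta mdT+\frac{dT}{eM}+\beta(d+m)T
 +\frac m\beta\log\frac{1+d/m}{\delta}.
\end{equation}
For $\eta=\sqrt{D/(dT)}$, $\beta=\sqrt{m/(dT)}$ and
$M=\bigl\lceil\sqrt{dT/m}\,\bigr\rceil$, this implies
\begin{equation}\label{eq:tuned}
 R_T\le3m\sqrt{dTD}+\sqrt{mdT}\pa{\log\frac{3d}{m\delta}+2}.
\end{equation}
\end{theorem}

For comparison, with $\Lambda=\log(5/\delta)$ the general bound in Theorem~2
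of \citet{NB16} is
\begin{align*}
 &\frac{mD}{\eta}+2\eta mdT+\frac{dT}{eM}+2\beta dT
   +\frac m\beta\log\frac{5d}{\delta}\\
 &\quad+\eta Mm\sqrt{2T\Lambda}+2\eta md\sqrt{T\Lambda}
   +\beta M\sqrt{2mT\Lambda}+2\beta d\sqrt{T\Lambda}\\
 &\quad+m\Lambda\sqrt{2(e-2)T}+\sqrt{8T\Lambda}+\sqrt{2(e-2)T}.
\end{align*}
As $1\le m\le d$, the first line alone is at least the right-hand side
of~\eqref{eq:main}. Their tuned bound, for the same parameters
as~\eqref{eq:tuned}, is $3m\sqrt{dTD}+\sqrt{mdT}\,(\log(5d/\delta)+2)$ plus
further positive terms. So Theorem~\ref{thm:hp} implies both parts of their
theorem.

\section{Analysis}

The analysis is built around the discounted estimate $Y_t$ of the learner's
loss and its error $X_t$:
\[
 Y_t=e^{-\eta\|\tbl_t\|_1}\,\bq_t\tr\tbl_t,
 \qquad
 X_t=\bV_t\tr\bl_t-Y_t .
\]
Section~\ref{sec:moments} controls the first two moments of $X_t$, and
Section~\ref{sec:fpl} bounds the regret in terms of $\sum_tX_t$. Both apply
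to every $\beta\ge0$. The theorems are deduced in Sections~\ref{sec:exp}
and~\ref{sec:hp}.

\subsection{Properties of the Loss Estimates}\label{sec:moments}

\begin{lemma}\label{lem:moments}
Let $c=d\bigl(2\eta m+\beta+\frac1{eM}\bigr)$ and $U_t=1-X_t/m$. For all $t$
and $i$,
\[
 \text{\rm(a)}\ \ \mathbb{E}_t\bigl[\hl_{t,i}\bigr]\le\ell_{t,i},\qquad
 \text{\rm(b)}\ \ \Et{X_t}\le c,\qquad
 \text{\rm(c)}\ \ U_t\ge0\ \text{ and }\ \Et{U_t^2}\le2 .
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and drop the index $t$. A coordinate with $q_i=0$
has $V_i=\hl_i=0$ almost surely and can be ignored. For the others, $K_i$ is
the minimum of $M$ and a geometric variable with parameter $q_i$, whose
second moment is $(2-q_i)/q_i^2$. Hence, for all $i$ and $j$,
\begin{equation}\label{eq:K}
 1\ge\EE{q_iK_i}=1-(1-q_i)^M\ge1-\frac1{eMq_i},
 \qquad
 \EE{K_iK_j}\le\frac2{q_iq_j}.
\end{equation}
Here we used $\EE{K_i}=\sum_{k=0}^{M-1}(1-q_i)^k$, the bound
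$(1-q)^M\le e^{-Mq}\le1/(eMq)$, and Cauchy--Schwarz. The vector $(K_i)_i$ is
independent of $\bV$, so \eqref{eq:K} also holds given $\bV$. Write
$A=\{i:V_i=1\}$, and recall that $|A|\le m$.

(a) By independence,
$\mathbb{E}\bigl[\hl_i\bigr]=\ell_i\,\EE{q_iK_i}\le\ell_i$.

(b) From $e^{-z}\ge1-z$, \eqref{eq:log} and $\ell_i\le1$ we get
\[
 Y\ge\sum_{i\in A}q_i\Bigl(\ell_iK_i-\frac\beta2K_i^2
   -\eta\sum_{j\in A}K_iK_j\Bigr).
\]
Applying \eqref{eq:K} to each term gives
\[
 \EEc{Y}{\bV}\ge\bV\tr\bl
   -\pa{\frac1{eM}+\beta+2\eta m}\sum_{i\in A}\frac1{q_i}.
\]
The last sum has expectation at most $d$, because $\PP{i\in A}=q_i$.

(c) Since $\bV\tr\bl\le m$ and $0\le Y\le\sum_{i\in A}\ell_iq_iK_i$,
\[
 0\le U\le\Bigl(1-\sum_{i\in A}\frac{\ell_i}m\Bigr)\cdot1
   +\sum_{i\in A}\frac{\ell_i}m\cdot q_iK_i .
\]
Given $\bV$, the right-hand side is a fixed convex combination of $1$ and
the variables $q_iK_i$. Each of these has second moment at most $2$
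by~\eqref{eq:K}. By convexity of the square, so does the combination.
\end{proof}

\subsection{A Potential Argument for \fpl}\label{sec:fpl}

Let $\bDelta=\sum_{t=1}^T(\tbl_t-\bl_t)$ be the total estimation error. The
next lemma holds for every outcome of the game, so its comparator may be
chosen in hindsight.

\begin{lemma}\label{lem:fpl}
For all $\bv\in\Sw$,
\[
 \sum_{t=1}^T(\bV_t-\bv)\tr\bl_t
 \le\frac{mD}\eta+\sum_{t=1}^TX_t+\bv\tr\bDelta .
\]
\end{lemma}

\begin{proof}
By the definitions of $X_t$ and $\bDelta$, the claim is that
$\eta\sum_tY_t\le mD+\eta\bv\tr\tbL_T$. For fixed $\by\in\real^d$, let
$\Phi(\by)=\EE{\max_{\bu\in\Sw}\bu\tr(\bZ-\by)}$, where $\bZ$ has
independent standard exponential entries. For any fixed
$\bx\in[0,\infty)^d$,
\[
 \Phi(\by)-\Phi(\by+\bx)
 \ge\EE{\bphi(\bZ-\bx-\by)\tr\bx}
 \ge e^{-\|\bx\|_1}\,\EE{\bphi(\bZ-\by)}\tr\bx .
\]
The first step uses the maximizer in $\Phi(\by+\bx)$ as a candidate in
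$\Phi(\by)$. The second restricts a nonnegative integrand to the event
$\{Z_i\ge x_i\text{ for all }i\}$. This event has probability
$e^{-\|\bx\|_1}$, and conditionally on it $\bZ-\bx$ has the original law of
$\bZ$, by memorylessness.

At $\by=\eta\tbL_{t-1}$ and $\bx=\eta\tbl_t$, the right-hand side equals
$\eta Y_t$. Summing over $t$,
\[
 \eta\sum_{t=1}^TY_t\le\Phi(\bm0)-\Phi\bigl(\eta\tbL_T\bigr)
 \le\Phi(\bm0)+\eta\bv\tr\tbL_T,
\]
where the last step takes $\bu=\bv$ in the maximum and uses
$\bv\tr\bZ\ge0$. Finally, let $a=\log(d/m)\ge0$. Every $\bu\in\Sw$ satisfies
$\bu\tr\bZ\le ma+\sum_{i=1}^d\max\{Z_i-a,0\}$, so
$\Phi(\bm0)\le ma+de^{-a}=mD$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}

Let $\beta=0$, fix $\bv\in\Sw$ and take expectations in Lemma~\ref{lem:fpl}.
Parts (a) and (b) of Lemma~\ref{lem:moments} give $\EE{\bv\tr\bDelta}\le0$
and $\EE{X_t}\le c$. Thus $\widehat R_T\le mD/\eta+cT$, which is the first
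claim. With the stated parameters, each of the three terms in that bound is
at most $m\sqrt{2dTD}$.\qed

\subsection{Proof of Theorem~\ref{thm:hp}}\label{sec:hp}

To handle actions with fewer than $m$ nonzero entries, introduce a dummy
index $0$ with $\ell_{t,0}=\hl_{t,0}=\tl_{t,0}=\Delta_0=0$. Fix
$i\in\{0,1,\dots,d\}$. For $z\ge0$ we have both $e^{-z}\le1$ and
$e^{-z}\le1-z+z^2/2$. As $U_t\ge0$, it follows that
\begin{equation}\label{eq:key}
 e^{\beta(\tl_{t,i}-U_t)}
 =\bigl(1+\beta\hl_{t,i}\bigr)e^{-\beta U_t}
 \le1-\beta U_t+\frac{\beta^2}2U_t^2+\beta\hl_{t,i}.
\end{equation}
By Lemma~\ref{lem:moments}, the conditional expectation of the right-hand
side is at most
\[
 1-\beta+\frac{\beta c}m+\beta^2+\beta\ell_{t,i}
 \le\exp\pa{-\beta+\frac{\beta c}m+\beta^2+\beta\ell_{t,i}}.
\]
Substituting $U_t=1-X_t/m$ and rearranging, we obtain
\[
 \Et{\exp\pa{\frac\beta m\pa{X_t-c-\beta m}
   +\beta\bigl(\tl_{t,i}-\ell_{t,i}\bigr)}}\le1 .
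\]
The variable inside the expectation is $\F_t$-measurable, so the tower rule
yields
\begin{equation}\label{eq:mgf}
 \EE{e^{W+\beta\Delta_i}}\le1,
 \qquad\text{where}\quad
 W=\frac\beta m\sum_{t=1}^T\pa{X_t-c-\beta m}.
\end{equation}

Now let $\bv$ be a best action in hindsight, and put
$B=mD/\eta+(c+\beta m)T$. This is the sum of the first four terms
of~\eqref{eq:main}. Apply Lemma~\ref{lem:fpl}, and then Jensen's inequality
with weight $v_i/m\le1/m$ on each $i\ge1$ and the remaining weight on $i=0$:
\[
 e^{\beta(R_T-B)/m}
 \le e^{W+\beta\bv\tr\bDelta/m}
 \le e^{W+\beta\Delta_0}+\frac1m\sum_{i=1}^de^{W+\beta\Delta_i}.
\]
The right-hand side no longer involves $\bv$, and \eqref{eq:mgf} gives
\[
 \EE{e^{\beta(R_T-B)/m}}\le1+\frac dm .
\]
Markov's inequality now proves~\eqref{eq:main}.

With the stated parameters, the first two terms of~\eqref{eq:main} add up to
$3m\sqrt{dTD}$, the next two add up to at most $(1/e+2)\sqrt{mdT}$, and
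$m/\beta=\sqrt{mdT}$. Since $e^{1/e}(1+d/m)\le3d/m$, this
gives~\eqref{eq:tuned}.\qed

\section{Conclusions and Open Problems}

The high-probability guarantee for \fpl{} with Geometric Resampling needs
only one fact beyond those behind the guarantee in expectation, namely part
(c) of Lemma~\ref{lem:moments}. The proof also shows that a large cap on the
number of samples does no harm to the regret bound: \eqref{eq:main}
decreases with $M$, while the original bound has terms that grow with $M$.

We have not revisited the other results of \citet{NB16}. Their study of the
running time concerns the same algorithm and is unaffected. Their side
result for full information involves dense loss vectors, for which the
discount in $Y_t$ is too crude and their sparsification remains useful.

Our argument leaves the factor $\sqrt{mD}$ between these bounds and the
minimax rate $\sqrt{mdT}$ of \citet{ABL14}. The law of the perturbations
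enters only through Lemma~\ref{lem:fpl} and the form of the discount. It is
therefore natural to ask whether a different discount gives equally short
high-probability proofs for the heavy-tailed perturbations used in recent
work.

\end{document}
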